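# Oracle rates for multiplex networks with shared structure, up to an identifiability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MultiNeSS model writes each of the $m$ layers of a multiplex network as a common matrix, plus a low-rank individual matrix, plus noise. Existing oracle-rate guarantees need either nearly orthogonal latent subspaces, or strong signals and at most about as many layers as nodes. We remove these restrictions for Gaussian edges. Our conditions involve the *overlap*, the norm of the average projection onto the individual subspaces. Suppose the overlap is bounded below $1/2$ in some unknown, well-conditioned coordinates, and the individual eigenvalues exceed a constant multiple of the noise level. Then an efficiently computable estimator attains the oracle rates in operator norm, without logarithmic factors, for any ranks, any common matrix, and exponentially many layers. At overlap $1/2$, identifiability fails. We also show that the original nuclear norm estimator attains these rates with no eigenvalue condition when the overlap is $O(m^{-1/2})$. A lower bound shows that weak signals combined with larger overlap rule out the oracle rate.

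## 1 Introduction

A multiplex network consists of $m$ networks, or layers, on the same $n$ nodes. Structure present in every layer is observed $m$ times, so one hopes to estimate it $\sqrt m$ times more accurately than from a single layer. The obstacle is that each layer brings its own unknown structure, and the errors made in removing it need not average out.

MacDonald, Levina and Zhu (2022) introduced the MultiNeSS model for this problem. Their main theorem concerns Gaussian edges. It states that a nuclear norm estimator recovers each component at the rate of an oracle who knows all the others. The theorem requires all non-zero eigenvalues to have the same order $n^\tau$, with $1/2<\tau\le1$. Cosines between individual subspaces must be $O(n^{1/2-\tau})$, and a related condition separates them from the common subspace. The ranks are restricted, and $m=o(n^{\tau-1/2})$. Kagan et al. (2025) extend this analysis to grouped layers, with conditions of the same type on eigenvalues and angles.

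The closest later result is due to Tian, Sun and He (2024). They allow general link functions, and replace near-orthogonality by well-conditioned linear independence. They assume fixed ranks and positive semi-definite components with eigenvalues of order $n$. Their squared error for the common latent positions is $1/m+1/n$ up to logarithmic factors, which stops improving once $m$ exceeds $n$.

Related work estimates a shared *subspace*, as in the JIVE model of Lock et al. (2013). Yang and Ma (2025) show that spectral estimators there can have an error that does not vanish as $m$ grows. Song, Yang and Ma (2026) correct a second-order bias for two views. These methods intersect the column spaces of the layers. They do not apply when the common matrix is weak, has full rank, or shares directions with the individual matrices.

We ask how far the oracle rates extend in the Gaussian model. Theorem 1 attains them up to a sharp identifiability threshold, with no assumption on the common matrix. Theorem 2 strengthens the guarantee for the original convex estimator. Theorem 3 identifies a regime where no estimator attains them.

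For motivation, consider the agricultural trade network studied by MacDonald et al. (2022). An attribute such as climate may affect a third of the commodities and leave the rest alone. The individual subspaces of those layers then intersect, so they are as far from orthogonal as possible. The next section describes a measure of separation that only asks each direction to belong to a minority of the layers.

## 2 A model for multiplex networks

### 2.1 Shared structure and overlap

Write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P(\mathcal S)$ for the orthogonal projection onto a subspace $\mathcal S$. The average $m^{-1}\sum_{k=1}^m$ is denoted by $\operatorname{av}$.

We observe real symmetric $n\times n$ matrices
$$A_k=F+G_k+E_k\qquad(k=1,\dots,m).\tag{1}$$
The common matrix $F$ has rank $d_1$, and the individual matrix $G_k$ has rank $d_{2,k}$. Both are deterministic. The entries of the $E_k$ on and above the diagonal are independent centered Gaussians. Their variances are known, and equal $\sigma^2$ off the diagonal and $\sigma_0^2\in[0,2\sigma^2]$ on it.

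For a positive definite matrix $T$, define the *overlap in coordinates $T$* by
$$\rho(T)=\big\|\operatorname{av}\mathcal P\{T\operatorname{col}(G_k)\}\big\|,\qquad \rho=\rho(I).$$
The quantity $1-\rho$ is the misalignment of Shi and Kontar (2024) and Yang and Ma (2025). For $\kappa\ge1$, let $\mathcal T_\kappa$ be the set of symmetric $T$ with $\kappa^{-1/2}I\preceq T\preceq I$.

**Example 1** (Partially shared attributes). Suppose each $\operatorname{col}(G_k)$ is spanned by a subset of a fixed orthonormal basis. Then $\rho$ is the largest fraction of layers that use any one basis vector.

**Example 2** (Correlated positions). Let $v,z_1,\dots,z_m$ be orthonormal, and let $\sqrt a\,v+\sqrt{1-a}\,z_k$ span $\operatorname{col}(G_k)$, where $0\le a<1$. Then $\rho=a+(1-a)/m$. Shrinking the direction $v$ by $\kappa^{-1/2}$ replaces $a$ by $a/\{a+\kappa(1-a)\}$. For $m\ge3$, a value of $\kappa$ depending only on $a$ therefore brings the overlap below $11/24$.

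### 2.2 Identifiability

An overlap below one half identifies the model, whatever $F$ may be. Appendix A.1 contains the proof.

**Proposition 1.**

(a) Suppose two parameterizations of (1) induce the same distribution, and each satisfies $\rho(T)<1/2$ for some positive definite $T$, not necessarily the same one. Then they are equal.

(b) For all $m,n\ge2$ and $L>0$, two parameterizations with $\rho=1/2$ induce the same distribution and satisfy $\|F-F'\|=L$. All their components have rank one and norm $L$.

## 3 Fitting the MultiNeSS model

### 3.1 Convex objective function

Let $S_t$ apply the map $x\mapsto\operatorname{sign}(x)(|x|-t)_+$ to the eigenvalues of a symmetric matrix. The estimator of MacDonald et al. (2022) is the limit of the updates
$$\hat G_k\leftarrow S_\mu(A_k-\hat F),\qquad \hat F\leftarrow S_\nu\{\operatorname{av}(A_k-\hat G_k)\}.\tag{2}$$
In their notation, $\mu=\lambda\alpha_k$ and $\nu=\lambda/m$. With $\|\cdot\|_*$ the nuclear norm, the updates perform block minimization of
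$$\operatorname{av}\Big\{\tfrac12\|A_k-X-Y_k\|_F^2+\mu\|Y_k\|_*\Big\}+\nu\|X\|_*.\tag{3}$$
We use this estimator for small overlap. The rest of the section constructs an estimator for large overlap, with tuning parameters listed in Section 3.4.

### 3.2 Initial estimator

Simulate independent copies $E_k^\sharp$ of $E_k$ and $E_k'$ of $\sqrt2E_k$, and put $A_k^\pm=A_k\pm E_k^\sharp$. The noise matrices $E_k^\pm=E_k\pm E_k^\sharp$ and $E_k'$ are independent and identically distributed. This way of splitting Gaussian data is well known; see Rasines and Young (2023).

Let $i=\sqrt{-1}$, let $^*$ denote the conjugate transpose, and let $\operatorname{Re}$ act entrywise. Starting from $Z_0=i\varepsilon I$, iterate
$$Z_{t+1}=\Big[Z_t-\big\{\operatorname{av}(Z_t+i\varepsilon I-A_k^+)^{-1}\big\}^{-1}\Big]^*.\tag{4}$$
All iterates are complex symmetric. Set
$$\hat F^{(0)}=\operatorname{Re}Z_{t_1},\qquad \hat G_k=S_b(A_k^+-\hat F^{(0)}).\tag{5}$$
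For $n=1$ and $\varepsilon=0$, the map in (4) is the fixed-point map for the Cauchy maximum likelihood estimator (Okamura and Otobe, 2021). Ševera (2023) discusses Cauchy likelihoods on symmetric spaces. Our contribution here is a dimension-free bound for the regularized matrix iteration, when every observation carries a low-rank perturbation.

### 3.3 Refitting step

Define $\hat\rho(T)$ as $\rho(T)$ with $\hat G_k$ in place of $G_k$. Using only the $\hat G_k$, choose
$$T\in\mathcal T_\kappa\quad\text{with}\quad\hat\rho(T)\le 1/2-5\delta/16.\tag{6}$$
This is a rescaling in the spirit of Forster (2002). It is a semidefinite feasibility problem in $T^2$, because $\hat\rho(T)\le r$ is equivalent to
$$\|T\operatorname{av}x_k\|^2\le r\operatorname{av}\|Tx_k\|^2\quad\text{for all }x_k\in\operatorname{col}(\hat G_k).$$
Indeed, the averaging map on $\bigoplus_kT\operatorname{col}(\hat G_k)$, composed with its adjoint, is the average projection.

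For a complex matrix $M$ with no eigenvalue of modulus $\omega$, let
$$\psi(M)=\frac1{2\pi i}\oint_{|z|=\omega}z(zI-M)^{-1}\,dz.$$
This keeps the part of $M$ belonging to eigenvalues of modulus less than $\omega$. Starting from $Y_0=T\hat F^{(0)}T$, iterate
$$Y_{t+1}=Y_t+\eta\operatorname{Re}\operatorname{av}\psi\{T(A_k^-+iE_k')T-Y_t\},\tag{7}$$
and return
$$\hat F=S_{18b/\sqrt m}\big(T^{-1}Y_{t_2}T^{-1}\big).\tag{8}$$
If any step is undefined, return zero. The imaginary noise cancels the bias of $\psi$ at every order. This device comes from the measurement error literature (Stefanski, 1989; Novick and Stefanski, 2002).

### 3.4 Choosing tuning parameters

Given $\kappa\ge1$ and $\delta\in(0,1]$, take
$$\varepsilon=4\sigma\sqrt n,\qquad b=3\kappa\varepsilon/\delta,\qquad\omega=700b/\delta,\qquad\eta=\delta/8,$$
$$t_1=\lceil\delta^{-1}\log(2\kappa a_0)\rceil,\qquad t_2=\lceil128\delta^{-2}\log(\kappa\sqrt m)\rceil,$$
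where $a_0=1+\max_k\|A_k^+\|/\varepsilon$. No ranks are needed. For fixed $\kappa$ and $\delta$, the cost is one semidefinite program and a logarithmic number of matrix decompositions per layer. When $\kappa=1$, we have $T=I$ and the program is not needed.

## 4 Theoretical guarantees

### 4.1 Notation

Let $\mathrm r^+(M)$ and $\mathrm r^-(M)$ count the positive and negative eigenvalues of $M$. We say an estimator satisfies the *oracle bounds with constant $K$* if, for all $k$,
$$\|\hat F-F\|\le K\sigma\sqrt{n/m},\qquad\|\hat G_k-G_k\|\le K\sigma\sqrt n,$$
$$\mathrm r^\pm(\hat F)\le\mathrm r^\pm(F),\qquad\mathrm r^\pm(\hat G_k)\le\mathrm r^\pm(G_k).$$
The errors then have ranks at most $2d_1$ and $2d_{2,k}$, so
$$n^{-1}\|\hat F-F\|_F\le K\sigma\sqrt{\frac{2d_1}{nm}},\qquad n^{-1}\|\hat G_k-G_k\|_F\le K\sigma\sqrt{\frac{2d_{2,k}}{n}}.\tag{9}$$
Positive semi-definite components also have positive semi-definite estimates. These two consequences are the conclusions about the final estimator in Theorem 1 of MacDonald et al. (2022).

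### 4.2 Main results

The main theorem uses two assumptions, neither of which involves $F$.

**Assumption 1.** There is a matrix $T_0\in\mathcal T_\kappa$, which need not be known, with $\rho(T_0)\le(1-\delta)/2$.

**Assumption 2.** Every non-zero eigenvalue of every $G_k$ has modulus at least $2\kappa\omega=16800\,\kappa^2\delta^{-2}\sigma\sqrt n$.

Appendix A.2 proves the following result.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-8me^{-n/16}$, the estimator given by (5) and (8) satisfies the oracle bounds with constant $432\kappa/\delta$. On the same event, $\mathrm r^\pm(\hat G_k)=\mathrm r^\pm(G_k)$ for every $k$.

**Remark 1.** The ranks, the condition numbers, and the angles between $F$ and the $G_k$ are unrestricted. The number of layers may be as large as $e^{n/20}$. By Proposition 1(b), the threshold $1/2$ cannot be raised, however strong the signals are.

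If $F$ is also strong, linear independence can replace Assumption 1. Let $\bar V$ and $\bar U_k$ be orthonormal bases for $\operatorname{col}(F)$ and $\operatorname{col}(G_k)$. Call a matrix $M$ *$\beta$-independent* if $\|Mx\|\ge\beta\|x\|$ for all $x$.

**Corollary 1.** Let $\beta,p\in(0,1]$. Suppose $[\bar V\ \bar U_k]$ is $\beta$-independent for all $k$, and $[\bar V\ \bar U_k\ \bar U_l]$ is $\beta$-independent for at least $pm^2$ ordered pairs $(k,l)$. There is a constant $C$, depending only on $\beta$ and $p$, with the following property. If all non-zero eigenvalues of $F$ and the $G_k$ have modulus at least $C\sigma\sqrt n$, then the weighted estimator of Appendix A.3 satisfies the oracle bounds with constant $C$, with probability at least $1-8me^{-n/16}$.

When the overlap is small, the convex estimator needs no eigenvalue assumption at all. Appendix A.4 gives the argument.

**Theorem 2.** There is a universal constant $C_1$ with the following property. Let $\lambda=3c_\lambda\sigma\sqrt{nm}$ and $\alpha_k=(c_\lambda\sqrt m)^{-1}$, where
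$$1+C_1\rho\sqrt m\le c_\lambda\le\sqrt m/C_1.\tag{10}$$
With probability at least $1-8me^{-n/16}$, the objective (3) has a unique minimizer, the updates (2) converge to it from every starting point, and it satisfies the oracle bounds with constant $6c_\lambda$.

**Remark 2.** For large $m$, a bounded $c_\lambda$ satisfies (10) whenever $\rho=O(m^{-1/2})$. The Gram matrix of $[\bar U_1\cdots\bar U_m]$ shows that
$$\rho\le m^{-1}+\max_{k\ne l}\|\bar U_k^\top\bar U_l\|.$$
For fixed $\sigma$, the assumptions of either theorem of MacDonald et al. (2022) thus give $m\to\infty$ and $\rho\le\{1+o(1)\}/m$. Every fixed $c_\lambda>1$ is then admissible for large $n$. So Theorem 2 recovers the final bounds of their Theorem 1, for the same estimator, and removes the extra factor $d_2^{1/2}$ from the rate in their Theorem 2.

Theorem 1 needs signals above the noise level, and Theorem 2 needs small overlap. These requirements cannot both be dropped. Let $\mathcal C(\rho_0,\gamma)$ be the class of parameters in which all components have rank one, $\rho\le\rho_0$, and $\min_k\|G_k\|\ge\gamma$.

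**Theorem 3.** There are universal constants $C,c>0$ with the following property. If $n\ge4$, $\rho_0\ge C(m^{-1/2}+n^{-1})$ and $0<\gamma\le\sigma\sqrt n/4$, then every estimator satisfies
$$\sup_{\mathcal C(\rho_0,\gamma)}\mathbb P\left[\|\hat F-F\|_F^2\ge c\,\frac{\sigma^2n}{m}\min\Big\{\rho_0\sqrt m,\ \frac{\sigma^2n}{\gamma^2}\Big\}\right]\ge\frac1{32}.$$

See Appendix A.5 for the proof. In this range of parameters, the oracle rate is unattainable when both $\rho_0\sqrt m\to\infty$ and $\gamma=o(\sigma\sqrt n)$.

Finally, we turn to latent positions. Write $F=VI_{p_1,q_1}V^\top$, where $I_{p_1,q_1}=\operatorname{diag}(I_{p_1},-I_{q_1})$ and $p_1+q_1=d_1$. Let $\mathcal O_{p_1,q_1}$ be the associated indefinite orthogonal group. Let $\hat V=[\hat V_+\ \hat V_-]$, where $\hat V_\pm\hat V_\pm^\top$ are the positive and negative parts of $\hat F$. The two blocks are padded with zeros to have $p_1$ and $q_1$ columns.

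**Proposition 2.** Suppose the oracle bounds hold with constant $K$. If $\gamma_F$ is the smallest modulus of a non-zero eigenvalue of $F$, then
$$\inf_{W\in\mathcal O_{p_1,q_1}}\|\hat V-VW\|_F^2\le\frac{4K^2\sigma^2d_1n}{m\gamma_F}.$$
The analogous bound, without the factor $1/m$, holds for each $G_k$.

**Remark 3.** No gaps between eigenvalues are required. For fixed $d_1$ and $\gamma_F\asymp n$, the squared error is $O(1/m)$. In the Gaussian model, this removes both the $1/n$ term and the logarithms from the rate of Tian et al. (2024), under either Theorem 1 or Corollary 1. Their result also covers non-linear links, and needs only one well-conditioned pair of layers. We do not improve it in that generality.

## 5 Discussion

In the Gaussian MultiNeSS model, the full benefit of pooling layers is available without orthogonality, and without any structure in the common matrix. It suffices that the individual components stand above the noise and that each direction belongs to a minority of them.

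Several questions remain. Our constants are large and have not been optimized, and we have not evaluated the new estimator numerically. Theorems 1 and 3 leave open the case where the individual eigenvalues are a small constant multiple of $\sigma\sqrt n$. The refitting step uses known Gaussian noise and observed diagonal entries. The analysis of (4), by contrast, uses only a norm bound on the noise, so it may be a useful starting point for binary edges.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30. Numbering follows arXiv:1806.03227.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Combettes, P. L. and Wajs, V. R. (2005). Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.* 4.

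Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Kagan, A., MacDonald, P. W., Levina, E. and Zhu, J. (2025). Latent space models for grouped multiplex networks. arXiv:2511.11086.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7.

MacDonald, P. W., Levina, E. and Zhu, J. (2022). Latent space models for multiplex networks with shared structure. *Biometrika* 109. Numbering follows arXiv:2012.14409.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* 97.

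Okamura, K. and Otobe, Y. (2021). Characterizations of the maximum likelihood estimator of the Cauchy distribution. arXiv:2104.06130.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Ševera, P. (2023). The geometry of the maximum likelihood of Cauchy-like distributions. arXiv:2311.07165.

Shi, N. and Kontar, R. A. (2024). Personalized PCA: decoupling shared and unique features. *J. Mach. Learn. Res.* 25.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Tian, Y., Sun, J. and He, Y. (2024). Efficient analysis of latent spaces in heterogeneous networks. arXiv:2412.02151.

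Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

## Appendix A Technical proofs

We use four standard facts (Bhatia, 1997; Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** An $L$-Lipschitz function $h$ of a standard Gaussian vector has variance at most $L^2$, and $\mathbb P(h>\mathbb Eh+t)\le e^{-t^2/(2L^2)}$.
- **(F2)** The unit sphere of $\mathbb R^n$ has a subset of at most $5^n$ points on which every seminorm attains at least half its supremum over the sphere. It also has a subset of at most $9^n$ points on which $\max_x|x^\top Mx|\ge\|M\|/2$ for every symmetric $M$.
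- **(F3)** For subspaces of equal dimension, $\|\mathcal P(\mathcal S)-\mathcal P(\mathcal S')\|$ is the largest distance from a unit vector of $\mathcal S$ to $\mathcal S'$.
- **(F4)** An $L$-Lipschitz real function, applied to the eigenvalues of symmetric matrices, is $L$-Lipschitz in Frobenius norm.

### A.1 Proof of Proposition 1

The proposition follows from a deterministic bound for the iteration (4), which is also the first step toward Theorem 1.

**Lemma 1.** Let Assumption 1 hold, and let $\varepsilon>0$ be arbitrary. Suppose $A_k^+=F+G_k+E_k^+$ for real symmetric matrices with $\|E_k^+\|\le\varepsilon$. Then (4) is well defined, and $\|\hat F^{(0)}-F\|\le2\kappa\varepsilon/\delta$.

*Proof.* For $r>0$, let $\mathcal B_r=\{X\in\mathbb C^{n\times n}:\|X-irI\|\le r\}$. Expanding $\|(X-irI)x\|^2$ gives
$$X\in\mathcal B_r\iff\|Xx\|^2\le2r\operatorname{Im}(x^*Xx)\quad\text{for all }x\in\mathbb C^n.\tag{11}$$
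By definition, $\mathcal B_r$ is closed under $X\mapsto-X^*$. By (11) and $\|T_0\|\le1$, it is closed under $X\mapsto T_0XT_0$.

Put
$$X_t=T_0(Z_t-F)T_0,\qquad H_k=T_0G_kT_0,\qquad J_k=T_0(i\varepsilon I-E_k^+)T_0\in\mathcal B_\varepsilon.$$
Let $Q_k$ project onto the kernel of $H_k$, and let $\bar\rho=(1-\delta)/2$. Assumption 1 says that $\operatorname{av}Q_k\succeq(1-\bar\rho)I$.

*One iteration.* Suppose $X=X_t\in\mathcal B_r$, and set $K_k=X+J_k-H_k$. For $x\ne0$, we have $\operatorname{Im}(x^*K_kx)\ge\varepsilon\|T_0x\|^2>0$. So $K_k$ is invertible and $\operatorname{Im}(x^*K_k^{-1}x)<0$. Hence $R=\operatorname{av}K_k^{-1}$ is invertible too, and (4) reads $X_{t+1}=-(R^{-1}-X)^*$.

Fix $x\in\mathbb C^n$, and define
$$h=(R^{-1}-X)x,\qquad x_k=K_k^{-1}R^{-1}x,\qquad z_k=X(x_k-x),\qquad e_k=J_kx_k.$$
Then $\operatorname{av}x_k=x$, $\operatorname{av}z_k=0$, and
$$h=z_k+e_k-H_kx_k\quad\text{for every }k.\tag{12}$$
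Write $\mathsf z^2=\operatorname{av}\|z_k\|^2$ and $\mathsf e^2=\operatorname{av}\|e_k\|^2$. Multiply (12) by $x_k^*$ and average. Since $x_k^*H_kx_k$ is real and $\operatorname{av}z_k=0$, (11) gives
$$\operatorname{Im}(x^*h)=\operatorname{av}\operatorname{Im}\{(x_k-x)^*z_k+x_k^*e_k\}\ge\frac{\mathsf z^2}{2r}+\frac{\mathsf e^2}{2\varepsilon}.\tag{13}$$

If $h\ne0$, put $u=h/\|h\|$ and $q=\operatorname{av}u^*Q_ku\ge1-\bar\rho$. Then $\operatorname{av}\|Q_ku-qu\|^2=q(1-q)$. Multiplying (12) by $(Q_ku)^*$ removes $H_k$, so
$$q\|h\|=\operatorname{av}(Q_ku-qu)^*z_k+\operatorname{av}(Q_ku)^*e_k\le\sqrt{q(1-q)}\,\mathsf z+\sqrt q\,\mathsf e.$$
Divide by $\sqrt q$, square, and use Cauchy–Schwarz with (13):
$$(1-\bar\rho)\|h\|^2\le(\sqrt{\bar\rho}\,\mathsf z+\mathsf e)^2\le2(\bar\rho r+\varepsilon)\operatorname{Im}(x^*h).$$
This also holds when $h=0$. By (11), both $R^{-1}-X$ and $X_{t+1}$ lie in $\mathcal B_{r'}$, where
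$$r'=\frac{\bar\rho r+\varepsilon}{1-\bar\rho}=\frac{(1-\delta)r+2\varepsilon}{1+\delta}.$$
Since $(1-\delta)/(1+\delta)\le e^{-2\delta}$, it follows that $X_0\in\mathcal B_{r_0}$ implies $X_t\in\mathcal B_{r_t}$ with $r_t\le\varepsilon/\delta+e^{-2\delta t}r_0$.

*The starting point.* We have $T_0FT_0Q_k=T_0(A_k^+-E_k^+)T_0Q_k$, which has norm at most $\varepsilon a_0$. Averaging and using $\operatorname{av}Q_k\succeq I/2$ gives $\|T_0FT_0\|\le2\varepsilon a_0$. Thus $\|F\|\le2\kappa\varepsilon a_0$. By (11), $i\varepsilon I-F$, and hence $X_0$, lies in $\mathcal B_{r_0}$ with
$$r_0=\frac{\varepsilon^2+\|F\|^2}{2\varepsilon}\le\varepsilon(2\kappa a_0)^2.$$
Therefore $r_{t_1}\le2\varepsilon/\delta$. Finally, $\|\operatorname{Re}X_{t_1}\|\le\|X_{t_1}-ir_{t_1}I\|\le r_{t_1}$ and $\|T_0^{-1}\|^2\le\kappa$. ∎

*Proof of Proposition 1.* (a) The overlap is unchanged when $T$ is multiplied by a positive scalar. So both parameterizations satisfy Assumption 1 with common values of $\kappa$ and $\delta$. Run (4) on the matrices $\mathbb EA_k$, which they share. Lemma 1 gives $\|F-F'\|\le4\kappa\varepsilon/\delta$ for every $\varepsilon>0$. Hence $F=F'$ and $G_k=G_k'$.

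(b) Let $e_1,e_2$ be coordinate vectors. Put $u_k=\cos(\pi k/m)e_1+\sin(\pi k/m)e_2$, and let $v_k$ be a unit vector orthogonal to $u_k$ in the same plane. Take
$$F=-Le_1e_1^\top,\quad G_k=Lu_ku_k^\top,\qquad F'=Le_2e_2^\top,\quad G_k'=-Lv_kv_k^\top.$$
Then $F+G_k=F'+G_k'$. Both $\operatorname{av}u_ku_k^\top$ and $\operatorname{av}v_kv_k^\top$ equal $(e_1e_1^\top+e_2e_2^\top)/2$. ∎

### A.2 Proof of Theorem 1

We give the main argument first. Lemmas 2–7, on which it relies, follow.

*Proof of Theorem 1.* By Lemma 3(a), all $3m$ matrices $E_k^+,E_k^-,E_k'$ have norm at most $\varepsilon$, except with probability $6me^{-n/16}$. We work on this event.

Lemma 1 gives $\|\hat F^{(0)}-F\|\le b$ and $\|A_k^+-\hat F^{(0)}-G_k\|\le b$. Lemma 2 then proves all the claims about $\hat G_k$. By Lemma 4, (6) is feasible, and the chosen $T$ satisfies $\rho(T)\le1/2-\delta/4$.

Now put
$$H_k=TG_kT,\qquad N_k=T(E_k^-+iE_k')T,\qquad\Delta_t=Y_t-TFT.$$
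Then $\|N_k\|\le2\varepsilon\le b$ and $\|\Delta_0\|\le b$. By Ostrowski's theorem, congruence by $T$ multiplies each ordered eigenvalue by a factor in $[\kappa^{-1},1]$. So the non-zero eigenvalues of $H_k$ have modulus at least $2\omega$.

Let $Q_k$ project onto the kernel of $H_k$, and define
$$\mathcal L(\Delta)=\operatorname{av}Q_k\Delta Q_k,\qquad\Xi=\operatorname{Re}\operatorname{av}\psi(H_k+N_k).$$
The argument of $\psi$ in (7) is $H_k+N_k-\Delta_t$. As long as $\|\Delta_t\|\le6b$, Lemma 5 applies with remainders $\mathcal R_k$, and
$$\Delta_{t+1}=(\mathrm{id}-\eta\mathcal L)\Delta_t+\eta\Xi+\eta\operatorname{Re}\operatorname{av}\{\mathcal R_k(N_k-\Delta_t)-\mathcal R_k(N_k)\}.$$
Lemmas 5 and 6 give
$$\|\Delta_{t+1}\|\le(1-\eta^2/2)\|\Delta_t\|+\eta\|\Xi\|.\tag{14}$$
Lemma 5 also gives $\|\Xi\|\le\varepsilon+2\varepsilon\eta/3\le13\varepsilon/12$, so $2\|\Xi\|/\eta\le6b$. By induction, $\|\Delta_t\|\le6b$ for every $t$, and (14) holds throughout. Consequently
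$$\|\Delta_{t_2}\|\le e^{-\delta^2t_2/128}\,b+\frac{16\|\Xi\|}\delta\le\frac b{\kappa\sqrt m}+\frac{16\|\Xi\|}\delta.$$

The matrix $T$ depends only on the $E_k^+$, so it is independent of the $E_k^-$ and $E_k'$. Apply Lemma 7 conditionally on the $E_k^+$. Outside a further event of probability $2e^{-n}$, we obtain $\|\Xi\|\le12.5\sigma\sqrt{n/m}$. Since $b=12\kappa\sigma\sqrt n/\delta$,
$$\|T^{-1}Y_{t_2}T^{-1}-F\|\le\kappa\|\Delta_{t_2}\|\le\Big(1+\frac{200}{12}\Big)\frac b{\sqrt m}\le\frac{18b}{\sqrt m}.$$
Lemma 2 now gives the claims about $\hat F$, because $36b=432\kappa\sigma\sqrt n/\delta$. ∎

The first two lemmas are standard.

**Lemma 2.** Let $M,N$ be real symmetric with $\|N\|\le t$, and let $\hat M=S_t(M+N)$. Then $\|\hat M-M\|\le2t$ and $\mathrm r^\pm(\hat M)\le\mathrm r^\pm(M)$. The counts are equal if all non-zero eigenvalues of $M$ have modulus greater than $2t$.

*Proof.* Thresholding changes a matrix by at most $t$ in operator norm. By Weyl's inequality, the ordered eigenvalues of $M+N$ are within $t$ of those of $M$. ∎

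**Lemma 3.**

(a) $\mathbb P(\|E_k\|>2.5\sigma\sqrt n)\le2e^{-n/16}$.

(b) Let $M$ be a centered real symmetric $n\times n$ random matrix that is an $L$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector. Then $\mathbb P(\|M\|>6L\sqrt n)\le2e^{-n}$.

*Proof.* (a) When $\sigma_0^2=2\sigma^2$, the expected largest eigenvalue of $E_k$ is at most $2\sigma\sqrt n$ (Davidson and Szarek, 2001). For smaller $\sigma_0^2$, add independent diagonal noise and use Jensen's inequality. The matrix $E_k$ is a $\sqrt2\sigma$-Lipschitz linear function of a standard Gaussian vector. Apply (F1) to the largest eigenvalues of $\pm E_k$.

(b) By (F1) and (F2), the probability is at most $2\cdot9^ne^{-9n/2}$. ∎

Next we check that the estimated subspaces lead to suitable coordinates.

**Lemma 4.** Let Assumptions 1 and 2 hold. Suppose $\hat G_k=S_b(M_k)$, where $\|M_k-G_k\|\le b$. Then $\hat\rho(T_0)\le1/2-7\delta/16$, and every solution of (6) satisfies $\rho(T)\le1/2-\delta/4$.

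*Proof.* By Weyl's inequality, $\operatorname{col}(\hat G_k)$ is spanned by $d_{2,k}$ eigenvectors of $M_k$, whose eigenvalues have modulus at least $2\kappa\omega-b\ge\kappa\omega$. So every $x$ in this space equals $M_ky$ for some $y$ with $\|y\|\le\|x\|/(\kappa\omega)$. For any $T\in\mathcal T_\kappa$,
$$\|Tx-TG_ky\|\le b\|y\|\le(b/\omega)\|Tx\|.$$
By (F3), $|\hat\rho(T)-\rho(T)|\le b/\omega\le\delta/16$ on all of $\mathcal T_\kappa$. Both claims follow. ∎

The next lemma linearizes $\psi$, using the classical resolvent expansion (Kato, 1966).

**Lemma 5.** Let $H$ be real symmetric, with non-zero eigenvalues of modulus at least $2\omega$. Let $Q$ project onto its kernel. On the ball of complex matrices $\|N\|\le7b$,
$$\psi(H+N)=QNQ+\mathcal R(N),\qquad\mathcal R=\sum_{j\ge2}\psi_j.$$
The series converges uniformly, and $\psi_j(\zeta N)=\zeta^j\psi_j(N)$ for $\zeta\in\mathbb C$. On this ball, $\mathcal R$ is $\eta/3$-Lipschitz in both the operator norm and the Frobenius norm.

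*Proof.* Let $R(z)=(zI-H)^{-1}$ and $\theta=7b/\omega=\delta/100$. On the circle $|z|=\omega$, we have $\|R(z)\|\le1/\omega$. The Neumann series gives $\psi(H+N)=\sum_{j\ge0}\psi_j(N)$, where
$$\psi_j(N)=\frac1{2\pi i}\oint_{|z|=\omega}zR(z)\{NR(z)\}^j\,dz,\qquad\|\psi_j(N)\|\le\omega\theta^j.$$
The function $R(z)-Q/z$ is holomorphic for $|z|<2\omega$. Taking residues gives $\psi_0=0$ and $\psi_1(N)=QNQ$. By telescoping, $\psi_j$ is $j\theta^{j-1}$-Lipschitz in either norm. Finally, $\sum_{j\ge2}j\theta^{j-1}\le4\theta\le\eta/3$. ∎

The linear part is a contraction in operator norm whenever the overlap is bounded below one half.

**Lemma 6.** Let $Q_k$ be orthogonal projections with $\operatorname{av}Q_k\succeq(1/2+\delta/4)I$, and let $\mathcal L(\Delta)=\operatorname{av}Q_k\Delta Q_k$. For every real symmetric $\Delta$,
$$\|(\mathrm{id}-\eta\mathcal L)\Delta\|\le(1-5\eta^2/6)\|\Delta\|.$$

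*Proof.* Let $D$ be symmetric with $\|D\|=1$. Changing its sign if necessary, choose a unit vector $x$ with $Dx=x$. Then $D\succeq2xx^\top-I$. With $q_k=x^\top Q_kx$ and $q=\operatorname{av}q_k$,
$$x^\top\mathcal L(D)x\ge\operatorname{av}(2q_k^2-q_k)\ge q(2q-1)\ge\delta/4=2\eta.$$
Hence $\|(\mathrm{id}+\eta\mathcal L)D\|\ge(1+2\eta^2)\|D\|$ for every symmetric $D$. Take $D=(\mathrm{id}-\eta\mathcal L)\Delta$. Since $\mathcal L$ does not increase the operator norm,
$$(1+2\eta^2)\|D\|\le\|\Delta-\eta^2\mathcal L^2(\Delta)\|\le(1+\eta^2)\|\Delta\|.$$
The claim follows from $1+2\eta^2\le6/5$. ∎

It remains to show that the noise in (7) averages out completely.

**Lemma 7.** Fix $T\in\mathcal T_\kappa$ and matrices $H_k$ as in Lemma 5. Let $N_k=T(E_k^-+iE_k')T$. Then
$$\mathbb P\Big\{\max_k\|N_k\|\le2\varepsilon,\ \ \|\operatorname{Re}\operatorname{av}\psi(H_k+N_k)\|>12.5\sigma\sqrt{n/m}\Big\}\le2e^{-n}.$$

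*Proof.* Let $\Pi$ be the nearest-point map, in Frobenius norm, onto the convex set of complex symmetric matrices with operator norm at most $2\varepsilon$. It is 1-Lipschitz. It commutes with multiplication by $e^{i\phi}$, since that is an isometry preserving the set. It suffices to bound
$$M=\operatorname{Re}\operatorname{av}\psi\{H_k+\Pi(N_k)\}.$$

The matrices $E_k^-$ and $E_k'$ are independent centered Gaussians with the same law. So $e^{i\phi}N_k$ has the law of $N_k$ for every real $\phi$. For $j\ge1$, this gives
$$\mathbb E\psi_j\{\Pi(N_k)\}=e^{ij\phi}\,\mathbb E\psi_j\{\Pi(N_k)\},$$
and so the expectation is zero. By Lemma 5, $\mathbb EM=0$.

Each $N_k$ is a $2\sigma$-Lipschitz function of its own standard Gaussian vector. By Lemma 5 and Cauchy–Schwarz, $M$ is Lipschitz with constant
$$(1+\eta/3)\,2\sigma/\sqrt m\le25\sigma/(12\sqrt m).$$
Apply Lemma 3(b). ∎

### A.3 Proof of Corollary 1

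Put
$$\vartheta=p\beta^2/2,\qquad\delta=\vartheta/4,\qquad\kappa=\{8/(\beta\vartheta)\}^2,\qquad w_0=(1-\vartheta)/(2-\vartheta).$$
Add an artificial layer with $A_0^\pm=E_0'=0$. It follows model (1) with $G_0=-F$ and no noise. Run the estimator with $\operatorname{av}$ giving weight $w_0$ to this layer and $(1-w_0)/m$ to each of the others.

The deterministic arguments above hold for any probability weights. Lemma 7 also remains valid, because $\psi(H_0)=0$ and every noisy layer has weight at most $1/m$. Assumption 2 holds for all $m+1$ layers when $C$ is large enough. So only Assumption 1, for the weighted average, needs checking.

Let $P_0=\bar V\bar V^\top$, $Q_0=I-P_0$, and $P_k^\circ=\mathcal P\{Q_0\operatorname{col}(G_k)\}$. Consider a pair $(k,l)$ for which $[\bar V\ \bar U_k\ \bar U_l]$ is $\beta$-independent. Unit vectors $y=Q_0\bar U_kc$ and $y'=Q_0\bar U_lc'$ have $\|c\|,\|c'\|\ge1$, so $\|y\pm y'\|^2\ge2\beta^2$. Thus $|y^\top y'|\le1-\beta^2$, which gives $\|P_k^\circ+P_l^\circ\|\le2-\beta^2$. Averaging over all ordered pairs yields
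$$\Big\|m^{-1}\sum_{k=1}^mP_k^\circ\Big\|\le1-\vartheta.$$
Since $P_0P_k^\circ=0$,
$$\Big\|w_0P_0+\frac{1-w_0}m\sum_{k=1}^mP_k^\circ\Big\|\le\max\{w_0,(1-w_0)(1-\vartheta)\}=w_0\le\frac12-\frac\vartheta4.$$

Take $T_0=Q_0+\kappa^{-1/2}P_0$, which preserves $\operatorname{col}(F)$. For $k\ge1$ and $x\in\operatorname{col}(G_k)$, we have $\|Q_0x\|\ge\beta\|x\|$. Hence $\|T_0x-Q_0x\|\le(\vartheta/8)\|Q_0x\|$. By (F3), $\mathcal P\{T_0\operatorname{col}(G_k)\}$ is within $\vartheta/8$ of $P_k^\circ$. The weighted overlap is therefore at most $1/2-\vartheta/8=(1-\delta)/2$. ∎

### A.4 Proof of Theorem 2

Here $\mu=3\sigma\sqrt n$, $\nu=c_\lambda\mu/\sqrt m$, and $P_k=\mathcal P\{\operatorname{col}(G_k)\}$. The main argument uses Lemma 9 below, with its constant $C_2\ge1$.

*Proof of Theorem 2.* Set $C_1=24C_2$. By Lemmas 3(a) and 9, with probability at least $1-8me^{-n/16}$,
$$\max_k\|E_k\|\le\frac{5\mu}6,\qquad\|\operatorname{av}E_k\|\le\frac{5\mu}{6\sqrt m},$$
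and (15) holds. Condition (10) gives
$$\nu\ge\mu(m^{-1/2}+C_1\rho),\qquad\nu/\mu\le1/C_1,\qquad\rho\le1/C_1^2.$$

*Existence of an accurate minimizer.* One cycle of (2) is the continuous map
$$\Phi(X)=S_\nu\big[\operatorname{av}\{A_k-S_\mu(A_k-X)\}\big].$$
Suppose $\|X-F\|\le2\nu$, which is at most $\mu/12$. By (15), the argument of $S_\nu$ differs from $F$ by at most
$$\frac{5\mu}{6\sqrt m}+C_2\mu\rho+\frac{4C_2\nu^2}\mu\le\frac{5\nu}6+\frac\nu6=\nu.$$
By Lemma 2, $\Phi$ maps the ball $\|X-F\|\le2\nu$ into itself. Brouwer's theorem gives a fixed point $\hat F$ in this ball. Put $\hat G_k=S_\mu(A_k-\hat F)$. Since $\|E_k+F-\hat F\|\le\mu$, Lemma 2 gives the oracle bounds for both $\hat F$ and $\hat G_k$. The fixed-point equations are the optimality conditions of (3), so this point is a minimizer.

*Uniqueness.* Let $(X,Y_1,\dots,Y_m)$ be any minimizer, so that $Y_k=S_\mu(A_k-X)$. By strict convexity of the squared loss, the two minimizers have the same residuals $R_k$.

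Each $R_k$ is obtained by clipping the eigenvalues of $A_k-\hat F$ to $[-\mu,\mu]$, and also by clipping those of $A_k-X$. Its eigenspaces for $\pm\mu$ therefore span a space containing both $\operatorname{col}(\hat G_k)$ and $\operatorname{col}(Y_k)$. This space is the range of $\hat P_k$ in Lemma 9, for $\Delta=\hat F-F$.

So the column space of $X-\hat F=\hat G_k-Y_k$ lies in the range of every $\hat P_k$. But (15) gives $\|\operatorname{av}\hat P_k\|\le5C_2/C_1^2<1$. Hence $X=\hat F$ and $Y_k=\hat G_k$.

*Convergence.* Minimizing (3) over the $Y_k$ leaves $\nu\|X\|_*$ plus an average of Moreau envelopes. That average is convex with 1-Lipschitz gradient, and $\Phi$ is the proximal gradient map with unit step. For such an objective, the iterates converge to a minimizer from any start, provided one exists (Combettes and Wajs, 2005). ∎

To prove Lemma 9, we first bound the error of thresholding in a single direction.

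**Lemma 8.** Let $G,N$ be real symmetric with $\|N\|\le11\mu/12$. Put $M=G+N$, $\hat G=S_\mu(M)$ and $P=\mathcal P\{\operatorname{col}(G)\}$. Let $\hat P$ project onto the eigenvectors of $M$ whose eigenvalues have modulus at least $\mu$. Define the seminorm
$$s(x)=\sum_{j\ge0}\|P(N/\mu)^jx\|.$$
Then $\|\hat Px\|\le2s(x)$ and $|x^\top(\hat G-G)x|\le730\mu\,s(x)^2$ for all $x$.

*Proof.* Let $L$ invert $M$ on the range of $\hat P$ and vanish on its orthogonal complement. Then $\|L\|\le1/\mu$, $L=L\hat P$, and $\hat P=LG+LN$. In particular, $\|LG\|\le2$. Since $G=GP$,
$$\|\hat Px\|\le2\|Px\|+\|\hat P(N/\mu)x\|.$$
Iterating proves the first claim.

Write $x=y+z$ with $y=Px$. Then $\|y\|\le s(x)$, and $s(z)\le s(x)+12\|y\|\le13s(x)$. Since $Gz=0$,
$$\|\hat Gz\|\le\|\hat PMz\|=\|\hat PNz\|\le2s(Nz)\le2\mu s(z)\le26\mu s(x).$$
Also $\|\hat Pz\|\le26s(x)$, and $\|\hat G-G\|\le2\mu$ by Lemma 2. Insert these bounds into
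$$x^\top(\hat G-G)x=y^\top(\hat G-G)y+2y^\top\hat Gz+(\hat Pz)^\top\hat Gz.$$
The resulting constant is $2+52+676=730$. ∎

**Lemma 9.** There are a universal constant $C_2\ge1$ and an event of probability at least $1-e^{-n}$ on which the following holds. If $\max_k\|E_k\|\le5\mu/6$, then for all symmetric $\Delta$ with $\|\Delta\|\le\mu/12$,
$$\max\Big[\|\operatorname{av}\hat P_k\|,\ \mu^{-1}\|\operatorname{av}\{S_\mu(M_k)-G_k\}\|\Big]\le C_2\Big(\rho+\frac{\|\Delta\|^2}{\mu^2}\Big).\tag{15}$$
Here $M_k=G_k+E_k-\Delta$, and $\hat P_k$ is defined from $M_k$ as in Lemma 8.

*Proof.* If every $G_k$ is zero, the left side of (15) vanishes. So assume $\rho\ge1/m$.

Let $f(t)$ be $t/\mu$ clipped to $[-5/6,5/6]$. Its $j$th power $f^j$ is bounded by $(5/6)^j$, and has Lipschitz constant $\ell_j=j(5/6)^{j-1}/\mu$. Note that $\sum_j\ell_j=12/(\sigma\sqrt n)$. Define seminorms
$$g_j(x)=\{\operatorname{av}\|P_kf^j(E_k)x\|^2\}^{1/2},\qquad g=\sum_{j\ge0}g_j.$$

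Fix a unit vector $x$. The law of $E_k$ is invariant under conjugation by signed permutation matrices. Hence $\mathbb Ef^j(E_k)=c_jI$, with $|c_j|\le(5/6)^j$. By (F1) and (F4), $u^\top f^j(E_k)x$ has variance at most $2\sigma^2\ell_j^2$ for each unit vector $u$. Sum over an orthonormal basis of $\operatorname{col}(G_k)$, and use $\operatorname{av}d_{2,k}=\operatorname{tr}(\operatorname{av}P_k)\le n\rho$. This gives
$$\mathbb Eg_j(x)^2\le\rho(c_j^2+2\sigma^2n\ell_j^2),\qquad\mathbb Eg(x)\le(6+12\sqrt2)\sqrt\rho\le23\sqrt\rho.$$

By (F4), $g(x)$ is a Lipschitz function of the underlying standard Gaussians, with constant $\sqrt2\sigma m^{-1/2}\sum_j\ell_j\le17/\sqrt{nm}$. By (F1) and (F2), except with probability $5^ne^{-9n/2}\le e^{-n}$,
$$\sup_{\|x\|=1}g(x)\le2(23\sqrt\rho+51/\sqrt m)\le148\sqrt\rho.$$

Now suppose $\|E_k\|\le5\mu/6$ for all $k$, so that $f(E_k)=E_k/\mu$. Let $s_k$ be the seminorm of Lemma 8 for $G=G_k$ and $N=E_k-\Delta$. Telescoping gives
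$$\|(N/\mu)^j-(E_k/\mu)^j\|\le j(11/12)^{j-1}\|\Delta\|/\mu.$$
By Minkowski's inequality, every unit vector $x$ satisfies
$$\{\operatorname{av}s_k(x)^2\}^{1/2}\le148\sqrt\rho+144\|\Delta\|/\mu.$$
Averaging the bounds of Lemma 8 on $\|\hat P_kx\|^2$ and $|x^\top\{S_\mu(M_k)-G_k\}x|$ proves (15). ∎

### A.5 Proof of Theorem 3

We hide the common component in the mean of randomly drawn individual components. Song et al. (2026) also randomize a nuisance direction in their two-view lower bound. Our tool is the Gaussian case of an information-percolation inequality.

**Lemma 10** (Abbe and Boix-Adserà, 2020, Proposition 3.2 and Theorem 3.6). Place independent uniform signs $\xi_v$ on the vertices of a finite graph. On each edge $e=\{u,v\}$, observe $Y_e=\sqrt{s_e}\,\xi_u\xi_v$ plus independent standard Gaussian noise. Then, for any vertices $u,v$, the quantity $\mathbb E[\{\mathbb E(\xi_u\xi_v\mid Y)\}^2]$ is at most the probability that an open path joins $u$ and $v$, when edges are open independently with probabilities $\mathbb E\tanh^2(\sqrt{s_e}Y_e)$.

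For $s_e\le1$, the edge probability is at most $s_e\mathbb EY_e^2\le2s_e$.

*Proof of Theorem 3.* Put
$$N=\lfloor n/2\rfloor,\qquad\zeta=\max\Big\{\frac\gamma{\sigma\sqrt N},\ (2\rho_0\sqrt m)^{-1/2}\Big\},\qquad a=\frac1{4\zeta^2\sqrt m}.$$
For $C\ge2$, we have $\zeta\le1/2$ and $a\le\rho_0/2$. Draw $w,z_1,\dots,z_m$ independently and uniformly from $\{\pm1\}^N$. Set
$$u_k=\begin{pmatrix}\sqrt a\,w\\z_k\end{pmatrix},\qquad v=\begin{pmatrix}\sqrt a\,w\\0\end{pmatrix},\qquad G_k=\frac{\zeta\sigma}{\sqrt N}u_ku_k^\top,\qquad F=-\frac{\zeta\sigma}{\sqrt N}vv^\top,$$
appending a zero coordinate if $n$ is odd.

*The prior is concentrated on the class.* We have $\|G_k\|\ge\zeta\sigma\sqrt N\ge\gamma$. With $Z=[z_1\cdots z_m]$, we also have $\rho\le a+\|Z\|^2/(Nm)$. For a universal constant $C'$, the bound $\|Z\|^2\le C'(N+m)$ holds with probability at least $31/32$ (Vershynin, 2018, Theorem 4.4.5). On that event, the parameters belong to $\mathcal C(\rho_0,\gamma)$ if $C$ is large enough.

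*The data carry little information about $w$.* The upper left block of $F+G_k$ vanishes, and its diagonal does not depend on the signs. The informative entries therefore form an instance of Lemma 10, with two kinds of edges:

- An edge joins each $w_j$ to each $z_{k,l}$. It has $s_e=\zeta^2a/N$, and is open with probability at most $\pi_1=1/(2N\sqrt m)$.
- An edge joins any two coordinates of the same $z_k$. It has $s_e=\zeta^2/N$, and is open with probability at most $\pi_2=1/(2N)$.

Consider paths between two given $w$-vertices whose interior contains only $z$-vertices. Such a path stays in one layer, so the expected number of open ones is at most
$$m\sum_{l\ge1}N^l\pi_1^2\pi_2^{l-1}=\frac1{2N}.$$
Split a general self-avoiding path at its $w$-vertices. A union bound shows that two distinct $w$-vertices are connected with probability at most $\sum_{r\ge1}N^{r-1}(2N)^{-r}=1/N$. By Lemma 10, every estimator of $w_jw_{j'}$, for $j\ne j'$, has mean squared error at least $1-1/N\ge1/2$.

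*Conclusion.* For $j,j'\le N$, we have $F_{jj'}=-fw_jw_{j'}$, where $f=\sigma/(4\zeta\sqrt{mN})$. Clip the entries of $\hat F$ to $[-f,f]$. Let $\ell$ be the resulting squared error, summed over distinct $j,j'\le N$, and let $L=f^2N(N-1)$. Then
$$\ell\le\|\hat F-F\|_F^2,\qquad\ell\le4L,\qquad\mathbb E\ell\ge L/2.$$
It follows that $\mathbb P(\ell\ge L/4)\ge1/16$ under the prior. The prior puts mass at most $1/32$ outside the class. So some member of the class has $\mathbb P(\|\hat F-F\|_F^2\ge L/4)\ge1/32$. Finally,
$$\frac L4\ge\frac{\sigma^2N}{128m\zeta^2}=\frac{\sigma^2N}{128m}\min\Big\{\frac{\sigma^2N}{\gamma^2},\ 2\rho_0\sqrt m\Big\},$$
and $N\ge n/4$. ∎

### A.6 Proof of Proposition 2

Write $F=F_+-F_-$ and $\hat F=\hat F_+-\hat F_-$ for the decompositions into positive and negative parts. Since
$$\langle\hat F_+-F_+,\ \hat F_--F_-\rangle=-\langle\hat F_+,F_-\rangle-\langle F_+,\hat F_-\rangle\le0,$$
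we have $\|\hat F_+-F_+\|_F^2+\|\hat F_--F_-\|_F^2\le\|\hat F-F\|_F^2$.

Lemma 5.4 of Tu et al. (2016) states that, for $n\times r$ matrices $X$ and $U$ with $X$ of full column rank,
$$\min_{O^\top O=I_r}\|U-XO\|_F^2\le\frac{\|UU^\top-XX^\top\|_F^2}{2(\sqrt2-1)\,\sigma_r(X)^2},$$
where $\sigma_r(X)$ is the smallest singular value of $X$. Apply this to $\hat V_\pm$ and full-rank factors $V_\pm$ of $F_\pm$. We obtain orthogonal matrices $O_\pm$ for which $V^\circ=[V_+O_+\ \ V_-O_-]$ satisfies
$$\|\hat V-V^\circ\|_F^2\le2\|\hat F-F\|_F^2/\gamma_F.$$

Both $V^\circ$ and $V$ are bases of $\operatorname{col}(F)$, so $V^\circ=VW$ for some $W$. Since $V^\circ I_{p_1,q_1}V^{\circ\top}=F$, we have $WI_{p_1,q_1}W^\top=I_{p_1,q_1}$, that is, $W\in\mathcal O_{p_1,q_1}$. The bound now follows from (9). The same argument applies to each $G_k$. ∎
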